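\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb E}
\def\cH{\mathcal H}
\def\cA{\mathcal A}
\def\cY{\mathcal Y}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Active Learning with One Round of Importance Sampling:\\ A Quadratic--Exponential Dichotomy over Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pool-based active learning with a finite label set and no assumption on the labels. Suppose that some sequential learner reaches excess loss $\eps$ with $m$ queries. We determine, for every loss function, how many queries may be needed to reach $O(\eps)$ in a fixed number of rounds. Apart from trivial losses, there are only two answers, $\Theta(m^2)$ and $2^{\Theta(m)}$, and an explicit condition on the loss decides between them. The zero-one, Hamming and absolute losses are of the first kind. For them, one round of importance sampling with $O(m^2)$ labels matches every sequential learner, on every pool and for every hypothesis class. The squared, logistic and hinge losses are of the second kind. In both cases, essentially the whole gap can occur between $r$ and $r+1$ rounds, for any $r$.
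\end{abstract}

\section{Introduction}

Importance sampling is among the simplest ways to spend a labeling budget. One draws points from a distribution over the pool, queries their labels and minimizes the reweighted loss. \citet{pydi} proposed computing this distribution from a \emph{pseudo-loss}, the loss under the least favorable label, and repeating the procedure for several rounds. Their analysis compares the resulting upper bound with the bound for uniform sampling. The more demanding comparison is with the best possible active learner, which may choose each query after seeing all earlier answers. We carry out that comparison for every loss with finitely many labels and for every fixed number of rounds.

Our \textit{main contributions} are the following. (a) We identify a class of \emph{balanced} losses for which one round of importance sampling with $O(m^2)$ labels matches any sequential learner with $m$ labels, up to a constant factor in the excess loss. The bound does not depend on the pool, the hypothesis class or the accuracy. (b) We obtain the sampling distribution from a linear program in the pseudo-losses. (c) We show that the quadratic bound is tight for every nontrivial balanced loss, and that the gap is exponential for every other nontrivial loss. (d) We show that these gaps persist for any fixed number $r$ of rounds, on instances where $r+1$ rounds nearly close them.

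\section{Setting}

Let $\cY$ be a set of $K\ge2$ labels, $\cA$ an arbitrary set of predictions and $l:\cA\times\cY\to\mathbb R$ a loss. We write $l_a$ for the vector $l(a,\cdot)$. The loss is \emph{nontrivial} if some difference $l_a-l_{a'}$ is not a constant vector. For a trivial loss, no labels are ever needed.

An \emph{instance} consists of a pool $[n]$, a probability vector $w$ on it, and a finite class $\cH\subseteq\cA^n$. The learner knows the instance. It does not know the \emph{labeling} $q=(q_1,\dots,q_n)$, where each $q_i$ is an arbitrary distribution on $\cY$. A query at $i$ returns an independent draw from $q_i$. The true loss of $h\in\cH$ is
\[
L_q(h)=\sum_{i\in[n]}w_i\sum_{y\in\cY}q_i(y)\,l(h_i,y).
\]

A learner with budget $m$ may be randomized, makes at most $m$ queries and returns $\hat h\in\cH$. It is \emph{$\eps$-accurate} if $\E L_q(\hat h)\le\min_{h\in\cH}L_q(h)+\eps$ for every $q$. It uses $r$ \emph{rounds} if it submits its queries in $r$ batches, each chosen after seeing the answers to the earlier batches. Let $m_r(\eps)$ be the least budget of an $\eps$-accurate learner with $r$ rounds, and let $m_\infty(\eps)$ be the least budget with no limit on the rounds. Throughout, $\eps>0$ and $m\ge1$.

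\section{Problem Formulation and Approach}\label{sec_approach}

For a number of rounds $r$ and a slack $C\ge1$, we want to determine the growth of
\[
\Gamma_{r,C}(m)=\sup\{m_r(C\eps):\ m_\infty(\eps)\le m\}.
\]
The supremum runs over all instances and all $\eps$, so the function $\Gamma_{r,C}$ depends only on the loss.

We call the loss \emph{balanced} if there are a distribution $e$ on $\cY$ and a number $\kappa\ge1$ such that, for all $a,a'\in\cA$,
\begin{align}
\sum_y e(y)\,l(a,y)&=\sum_y e(y)\,l(a',y),\label{eq_equalizer}\\
\|l_a-l_{a'}\|_\infty&\le\kappa\max_y\big(l(a,y)-l(a',y)\big).\label{eq_twosided}
\end{align}
A distribution satisfying \eqref{eq_equalizer} is an \emph{equalizer}: labels drawn from it favor no prediction. Condition \eqref{eq_twosided} says that no prediction dominates another, even approximately.

Fix any anchor $h^0\in\cH$. Our version of the pseudo-loss applies the least favorable label to a \emph{difference} of losses:
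\[
\Delta_i(h)=w_i\max_y\big|l(h_i,y)-l(h^0_i,y)\big|.
\]
A vector $b\in[0,\infty)^n$ is an \emph{$\eta$-envelope} if
\begin{align}\label{eq_envelope}
\sum_{i\in[n]}\big(\Delta_i(h)-b_i\big)_+\le\eta\qquad\text{for all }h\in\cH.
\end{align}
Its \emph{mass} is $B=\sum_ib_i$. If $B=0$, then $h^0$ already has excess loss at most $\eta$, so we assume $B>0$. We sample point $i$ with probability $p_i=b_i/B$, and we trim the loss difference at $i$ by the factor $s_i(h)=\min\{1,b_i/\Delta_i(h)\}$, taken to be $1$ when $\Delta_i(h)=0$. The importance-weighted observation is
\begin{align}\label{eq_u}
u_h(i,y)=\frac{w_i}{p_i}\,s_i(h)\big(l(h_i,y)-l(h^0_i,y)\big),\qquad |u_h|\le B.
\end{align}

We minimize the average of $u_h$ over a \emph{shortlist}. This is a random set $\cH'\subseteq\cH$, drawn without labels, such that
\begin{align}\label{eq_shortlist}
|\cH'|\le K^m\qquad\text{and}\qquad \E\min_{h\in\cH'}L_q(h)\le\min_{h\in\cH}L_q(h)+\eps\quad\text{for all }q.
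\end{align}
A shortlist exists whenever $m_\infty(\eps)\le m$. Indeed, draw the random seed of the sequential learner and list its outputs over all sequences of answers.

Let $R(h)$ be the excess trimmed loss of $h$ and $\hat R(h)$ its importance-weighted estimate. In Appendix~\ref{app_proofs} we show that the empirical minimizer $\hat h$ satisfies
\begin{align}\label{eq_decomposition}
\E L_q(\hat h)-\min_{\cH}L_q\le\underbrace{2\eta}_{(\mathrm I)}+\underbrace{2\,\E\min_{\cH'}R}_{(\mathrm{II})}+\underbrace{\E\big[2(R-\hat R)(\hat h)-R(\hat h)\big]}_{(\mathrm{III})}.
\end{align}
Here (I) is the price of trimming, (II) is the price of the shortlist, and (III) measures overfitting. We will find an envelope with $\eta=O(\eps)$ and $B\le2\eta m$. Hoeffding's inequality and a union bound would then control (III) with order $m^3$ labels.

To reach $m^2$, we use the sequential learner inside the analysis. If a hypothesis overfits, we turn the sampling noise that it exploits into a labeling and run the sequential learner on that labeling. The output overfits almost as much, but it carries less information about the sample. Repeating this drives the information to zero, and a hypothesis that is independent of the sample cannot overfit.

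\section{Related Work}

The closest separation is due to \citet{maiti}. They construct an action set for linear bandits on which adaptive sampling beats non-adaptive sampling by a polynomial factor. The set is a union of blocks, each cheaper to evaluate than to learn, and we use this idea inside each layer of our quadratic lower bound. Our results bound the gap on \emph{every} instance, determine its exact order, and cover all losses and all fixed numbers of rounds.

For binary classification, \citet{price} give a sequential algorithm that competes with the best learner for the given instance when $\eps$ is at least a constant multiple of the best error in the class. Like them, we extract a query distribution by running an optimal learner on a reference labeling. \citet{katz} obtain instance-dependent upper bounds from experimental design, and \citet{iwal} analyze importance weighting for general losses on a stream. These bounds are not relative to the best learner. \citet{gentile} study batch learning under noise conditions. \citet{puchkin} obtain exponential savings in $1/\eps$ over passive learning by letting the learner abstain.

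One special case of our upper bound follows from classical arguments. For the binary zero-one loss, if two hypotheses disagree on a constant fraction of the pool, then $m=\Omega(\eps^{-2})$ \citep{kaariainen}. Counting the learner's outputs as in \citet{kmt} then shows that $O(m/\eps^2)=O(m^2)$ passive labels suffice. This reasoning fails when $m\ll\eps^{-2}$.

We borrow several other tools. The program \eqref{eq_envelope} resembles the linear program of \citet{zhang}. Bounding overfitting by mutual information is due to \citet{russo} and \citet{xu}. Our lower bounds use pointer chasing \citep{nisan}, which \citet{canonne} combined with codes to obtain a round hierarchy in property testing. A quadratic bound on the benefit of adaptivity is also known for testing dense graphs \citep{goldreich}, where it comes from symmetry.

\section{Algorithm}

Algorithm~\ref{alg1} accepts any envelope and any shortlist distribution. It fixes all its queries before seeing a label.

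\begin{algorithm}[h]
\caption{One round of trimmed importance sampling}\label{alg1}
\begin{algorithmic}
\REQUIRE An instance, an anchor $h^0$, an $\eta$-envelope $b$, a shortlist distribution, a budget $N$
\STATE Set $p_i=b_i/\sum_jb_j$ for $i\in[n]$.
\STATE Draw $I_1,\dots,I_N$ independently from $p$ and query them in one batch, obtaining $Y_1,\dots,Y_N$.
\STATE Draw a shortlist $\cH'$ independently of the sample.
\RETURN A minimizer $\hat h$ of $\frac1N\sum_{j=1}^Nu_h(I_j,Y_j)$ over $h\in\cH'$, with $u_h$ as in \eqref{eq_u}.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We begin with a guarantee that holds for every envelope.

\begin{theorem}\label{thm_bound}
Suppose that the loss has an equalizer and that $m_\infty(\eps)\le m$. Let $b$ be an $\eta$-envelope of mass $B$, where $\eta\ge\eps$. If the shortlist satisfies \eqref{eq_shortlist} and
\[
N\ge384\,\frac B\eta\,m\log_2K,
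\]
then Algorithm~\ref{alg1} is $22\eta$-accurate.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app_proofs}.
\end{proof}

\begin{remark}
If $l$ takes values in $[0,1]$, then $b=w$ is an envelope of mass one for every $\eta$. So for such a loss with an equalizer, passive sampling matches a sequential learner with $O(m\log K/\eps)$ labels.
\end{remark}

The best choice in Theorem~\ref{thm_bound} is an envelope of least mass, which is the solution of a linear program. The next theorem bounds the value of this program by the sequential label complexity. We say that $l$ is a \emph{metric loss} if $\cA=\cY$ and $l$ is a metric.

\begin{theorem}\label{thm_envelope}
Suppose that the loss is balanced and that $m_\infty(\eps)\le m$. Let $\eta=4\kappa(K+1)\eps$, or $\eta=4\eps$ for a metric loss. Then there is an $\eta$-envelope of mass at most $2\eta m$. Consequently, Algorithm~\ref{alg1} is $22\eta$-accurate with $\lceil768\,m^2\log_2K\rceil$ labels.
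\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app_proofs}.
\end{proof}

The matching lower bounds apply to all learners with $r$ rounds, whether or not they use importance sampling.

\begin{theorem}\label{thm_lower}
Fix a nontrivial loss, $r\ge1$ and $C\ge1$. For every sufficiently large power of two $M$, there are an instance and an $\eps>0$ with the following properties.
\begin{enumerate}
\item[(a)] If the loss is balanced, then $m_\infty(\eps)=O(M)$, $m_{r+1}(\eps)=O(M\log M)$ and $m_r(C\eps)>M^2/(64r)$.
\item[(b)] If the loss is not balanced, then $m_{r+1}(\eps)=O(\log M)$ and $m_r(C\eps)>M/(4r)$.
\end{enumerate}
The implied constants depend only on $l$, $r$ and $C$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app_proofs}.
\end{proof}

Together these give our main result.

\begin{theorem}[Dichotomy]\label{thm_main}
Fix a nontrivial loss and a number of rounds $r\ge1$. As $m\to\infty$,
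\[
\Gamma_{r,C}(m)=\begin{cases}\Theta(m^2)&\text{if the loss is balanced, for every fixed }C\ge88\kappa(K+1),\\[2pt] 2^{\Theta(m)}&\text{otherwise, for every fixed }C\ge1.\end{cases}
\]
For a balanced metric loss, $C\ge88$ suffices.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app_proofs}.
\end{proof}

\begin{example}
Let $\cY=\{\pm1\}$. A nontrivial loss is balanced exactly when $\alpha\,l(a,+1)+(1-\alpha)\,l(a,-1)$ is constant in $a$ for some $\alpha\in(0,1)$. Indeed, such an $\alpha$ gives \eqref{eq_twosided} with $\kappa=\max\{\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha\}$, whereas an equalizer concentrated on one label contradicts \eqref{eq_twosided}. So the gap is quadratic for the zero-one, cost-sensitive and sigmoid losses. It is exponential for the squared, logistic, exponential and hinge losses with real predictions, and for classification with an abstention cost other than $1/2$.
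\end{example}

\begin{example}
Every metric loss satisfies \eqref{eq_twosided} with $\kappa=1$. The uniform distribution equalizes the multiclass zero-one loss and the Hamming loss. Equal mass on the two extreme labels equalizes the absolute loss on a finite set of reals. For all three, $\lceil768\,m^2\log_2K\rceil$ labels in one round give excess loss $88\eps$.
\end{example}

\begin{remark}
The results also apply to large pools with fixed labels. Suppose that $w$ is uniform, $l\in[0,1]$, and a learner with budget $m$ is $\eps$-accurate on deterministic labelings only. Draw one label $y_i\sim q_i$ per point and run the learner on $y$. Given its transcript, the unqueried labels still have laws $q_i$, so $\E L_q(\hat h)\le\E L_y(\hat h)+m/n$. Also $\E\min L_y\le\min L_q$. Hence $m_\infty(2\eps)\le m$ when $n\ge m/\eps$, and our upper bounds apply. The hard labelings in Theorem~\ref{thm_lower} are already deterministic.
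\end{remark}

\section{Conclusion}

Without assumptions on the labels, the largest benefit of sequential querying is quadratic for balanced losses and exponential for all other nontrivial losses. In the balanced case, one round of importance sampling attains the quadratic bound, and no fixed number of rounds improves its order in the worst case. These results concern label complexity for learners that output a member of the class. We do not give an efficient construction of the shortlist, and we leave improper learners and infinite label sets open.

\appendix

\section{Proofs}\label{app_proofs}

\begin{proof}[Proof of Theorem~\ref{thm_bound}]
For any labeling $q$, define the trimmed loss
\[
\widetilde L_q(h)=\sum_iw_i\,s_i(h)\sum_yq_i(y)\big(l(h_i,y)-l(h^0_i,y)\big).
\]
Points with $p_i=0$ contribute nothing to this sum. Since $(1-s_i(h))\Delta_i(h)=(\Delta_i(h)-b_i)_+$, condition \eqref{eq_envelope} gives
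\begin{align}\label{eq_trim}
\big|\widetilde L_q(h)-L_q(h)+L_q(h^0)\big|\le\eta\qquad\text{for all }q\text{ and all }h\in\cH.
\end{align}

Now fix the true labeling $q$. The sample $Z=(Z_1,\dots,Z_N)$, with $Z_j=(I_j,Y_j)$, is i.i.d.\ from $P(i,y)=p_iq_i(y)$. Let $\hat P$ be its empirical distribution, and write $Pf$ for the mean of $f$ under $P$. Then $Pu_h=\widetilde L_q(h)$. Let $h^*$ minimize this quantity over $\cH$, and put
\[
v_h=u_h-u_{h^*},\qquad R(h)=Pv_h\ge0,\qquad \hat R(h)=\hat Pv_h.
\]
For a random hypothesis $G\in\cH$, jointly distributed with $Z$, and for $\lambda\ge1$, define
\[
F_\lambda(G)=\E\big[\lambda(P-\hat P)v_G-Pv_G\big],\qquad W(J,\lambda)=\sup\{F_\lambda(G):\ I(G;Z)\le J\}.
\]
Here $I(\cdot\,;\cdot)$ is mutual information in nats. Because $Pv_G\ge0$,
\begin{align}\label{eq_double}
W(J,\lambda)\le\tfrac12W(J,2\lambda).
\end{align}

\emph{Step 1: the noise seen by $G$.} Let $P_G=\E[\hat P\mid G]$ and write $P_G=(1+z)P$. The function $z=z_G$ is set to zero outside the support of $P$. Then
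\begin{align}\label{eq_F}
F_\lambda(G)=-\E\,P\big[(1+\lambda z)v_G\big].
\end{align}
By convexity of relative entropy and independence of the $Z_j$,
\begin{align}\label{eq_KL}
\E\,\KL(P_G\|P)\le\frac1N\sum_jI(G;Z_j)\le\frac{I(G;Z)}N.
\end{align}
Pinsker's inequality and $|v_h|\le2B$ therefore give
\begin{align}\label{eq_crude}
W(J,\lambda)\le2B\lambda\sqrt{2J/N}.
\end{align}

\emph{Step 2: running the sequential learner on the noise.} We claim that for every $\tau\in(0,1]$,
\begin{align}\label{eq_recursion}
W(J,\lambda)\le6\eta+\frac{6B\lambda^2J}{N\tau}+W(m\tau^2,\lambda).
\end{align}
Take $G$ with $I(G;Z)\le J$, and let $\zeta=\lambda z\,\mathbf 1\{|\lambda z|\le\tau\}$. We have $\KL(P_G\|P)=P\varphi(z)$, where
\[
\varphi(x)=(1+x)\ln(1+x)-x\ge\frac{x^2}{2+2|x|/3}\qquad(x\ge-1).
\]
If $|x|>\tau/\lambda$, the right side is at least $|x|\tau/(3\lambda)$, since $\tau/\lambda\le1$. With \eqref{eq_KL}, this yields
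\begin{align}\label{eq_tail}
\E\,P|\lambda z-\zeta|\le\frac{3\lambda^2J}{N\tau}.
\end{align}

Define a labeling $q^G$ as follows. To answer a query at $i$, draw $Y\sim q_i$ and toss a coin with success probability $(1+\zeta(i,Y))/2$. On success return $Y$, and otherwise return a fresh draw from the equalizer. By \eqref{eq_equalizer},
\[
\widetilde L_{q^G}(h)=\tfrac12P\big[(1+\zeta)u_h\big]\qquad\text{for all }h\in\cH.
\]
Run an $\eps$-accurate learner with budget $m$ on $q^G$, using fresh randomness throughout, and call its output $G'$. Given $G$, the expected value of $L_{q^G}(G')$ is at most $L_{q^G}(G)+\eps$. By \eqref{eq_trim} and $\eps\le\eta$,
\begin{align}\label{eq_learner}
\E\,P\big[(1+\zeta)(u_{G'}-u_G)\big]\le2(\eps+2\eta)\le6\eta.
\end{align}
Since $G'$ and $Z$ are independent given $G$, we have $F_\lambda(G')=-\E\,P[(1+\lambda z)v_{G'}]$, with the same $z=z_G$ as in \eqref{eq_F}. Hence, by \eqref{eq_tail}, \eqref{eq_learner} and $|u_{G'}-u_G|\le2B$,
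\[
F_\lambda(G)-F_\lambda(G')=\E\,P\big[(1+\lambda z)(u_{G'}-u_G)\big]\le6\eta+\frac{6B\lambda^2J}{N\tau}.
\]

It remains to bound $I(G';Z)$. Record the whole run, including the seed, the draws and the coins. Compare its law given $G$ with the law of the same experiment using fair coins, which does not depend on $G$. Only the coins contribute to the relative entropy, and each contributes at most $\zeta^2\le\tau^2$. By the chain rule and data processing, $I(G';Z)\le I(G';G)\le m\tau^2$. This proves \eqref{eq_recursion}.

\emph{Step 3: iteration.} Let $J_0=m\ln K$. For $k\ge1$, let $\tau_k=4^{1-k}$, $J_k=m\tau_k^2$ and $W_k=W(J_{k-1},2^k)$. Apply \eqref{eq_recursion} with $(J,\lambda,\tau)=(J_{k-1},2^k,\tau_k)$. Its middle term equals $24Bm\ln K/N$ for $k=1$ and $384Bm/N$ for $k\ge2$. Both are at most $\eta$. With \eqref{eq_double}, we get
\[
W_k\le7\eta+\tfrac12W_{k+1}.
\]
By \eqref{eq_crude}, $2^{-k}W_{k+1}\le4B\sqrt{2J_k/N}$, which tends to zero. Therefore $W_1\le14\eta$.

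\emph{Step 4: the empirical minimizer.} Condition on $\cH'$, and let $h'$ minimize $R$ over $\cH'$. Since $\E\hat R(\hat h)\le\E\hat R(h')=R(h')$,
\[
F_2(\hat h)=\E\big[R(\hat h)-2\hat R(\hat h)\big]\ge\E R(\hat h)-2R(h').
\]
By \eqref{eq_trim}, $R$ differs from the true excess loss by at most $2\eta$. Averaging over $\cH'$ now gives \eqref{eq_decomposition}. By \eqref{eq_shortlist}, term (II) is at most $2(\eps+2\eta)\le6\eta$. Given $\cH'$, the output takes at most $K^m$ values, so its information about $Z$ is at most $J_0$. Thus term (III) is at most $W_1\le14\eta$, and the total is at most $22\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_envelope}]
Take an $\eps$-accurate learner with budget $m$. Let $\nu_i$ be its expected number of queries at $i$ when all answers are drawn from the equalizer $e$. Then $\sum_i\nu_i\le m$. Call $t\in[0,1]^n$ \emph{admissible} if $\sum_i\nu_it_i\le1/2$. We first show that
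\begin{align}\label{eq_admissible}
\sum_it_i\Delta_i(h)\le\eta\qquad\text{for all admissible }t\text{ and all }h\in\cH.
\end{align}

Fix an admissible $t$ and labels $y_1,\dots,y_n$. Answer each query at $i$ by tossing a coin with heads probability $t_i$, and returning $y_i$ on heads and a draw from $e$ on tails. Until the first heads, the run coincides with a run on the equalizer. By a union bound, all coins show tails with probability at least $1/2$. Let $\pi$ be the law of the output given this event. It depends on $t$ but not on the $y_i$.

Excess loss is nonnegative, so its mean under $\pi$ is at most $2\eps$. By \eqref{eq_equalizer}, for every $h\in\cH$,
\[
\sum_it_iw_i\big(\bar l_i(y_i)-l(h_i,y_i)\big)\le2\eps,\qquad\text{where }\bar l_i(y)=\E_{g\sim\pi}\,l(g_i,y).
\]
Let $\psi_i(a)=\max_y(\bar l_i(y)-l(a,y))$, which is nonnegative by \eqref{eq_equalizer}. Choosing each $y_i$ to attain $\psi_i(h_i)$ gives
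\begin{align}\label{eq_psi}
\sum_it_iw_i\psi_i(h_i)\le2\eps\qquad\text{for all }h\in\cH.
\end{align}

The positive and negative parts of a centered random variable have equal means. With \eqref{eq_twosided}, this gives, for $g\sim\pi$,
\begin{align*}
\E\|l_{g_i}-l_{h_i}\|_\infty
&\le\kappa\Big(\psi_i(h_i)+\sum_y\E\big(l(g_i,y)-\bar l_i(y)\big)_+\Big)\\
&=\kappa\Big(\psi_i(h_i)+\sum_y\E\big(\bar l_i(y)-l(g_i,y)\big)_+\Big)
\le\kappa\big(\psi_i(h_i)+K\,\E\psi_i(g_i)\big).
\end{align*}
Applying \eqref{eq_psi} to both $h$ and $g$, we obtain
\[
\sum_it_iw_i\,\E\|l_{g_i}-l_{h_i}\|_\infty\le2\kappa(K+1)\eps.
\]
For a metric loss the bound improves to $2\eps$, because $\E\|l_{g_i}-l_{h_i}\|_\infty=\bar l_i(h_i)\le\psi_i(h_i)$. In either case the bound is $\eta/2$. It also holds with $h^0$ in place of $h$, so the triangle inequality gives \eqref{eq_admissible}.

Set $b_i=2\eta\nu_i$, so that the mass is at most $2\eta m$. Fix $h$, and let $S=\{i:\Delta_i(h)>b_i\}$ and $\nu(S)=\sum_{i\in S}\nu_i$. If $\nu(S)\ge1/2$, then $t=\mathbf 1_S/(2\nu(S))$ is admissible and $\sum_it_i\Delta_i(h)>\eta$, contradicting \eqref{eq_admissible}. So $\mathbf 1_S$ is admissible, and $\sum_{i\in S}\Delta_i(h)\le\eta$. Thus $b$ is an $\eta$-envelope. The last assertion follows from Theorem~\ref{thm_bound}.
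\end{proof}

The two lower bounds share some notation. We choose finitely many predictions, including a default $a_0$ and a second prediction $a_1$. Let $c(a,y)$ be $l(a,y)-l(a_0,y)$, divided by a positive constant so that $|c|\le1$ on the chosen predictions. Put $d=c(a_1,\cdot)$. We give the points unnormalized weights $\omega_i$ and define the \emph{cost}
\[
c_q(h)=\sum_i\omega_i\sum_yq_i(y)\,c(h_i,y).
\]
For $w\propto\omega$, excess loss is a fixed multiple of excess cost, so we measure $\eps$ in units of cost. An \emph{exact query} at $i$ returns the distribution $q_i$ itself.

\begin{lemma}\label{lem_exact}
Suppose that $\omega_i\le1/D$ for all $i$, that every $h\in\cH$ differs from $a_0$ on at most $C_0D$ points, and that $\ln(2|\cH|)\le C_0D$. Then an $(\eps/2)$-accurate learner with $m$ exact queries yields an $\eps$-accurate learner with budget $\lceil32C_0^2/\eps^2\rceil m$ and the same number of rounds.
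\end{lemma}

\begin{proof}
Let $T=\lceil32C_0^2/\eps^2\rceil$. Imagine that $T$ answers are drawn in advance at every point, and let $\hat q$ be the resulting empirical labeling. Run the exact learner on $\hat q$, spending $T$ queries on each point it requests.

For each $h$, the difference $c_{\hat q}(h)-c_q(h)$ is a sum of at most $C_0DT$ independent centered terms, each lying in an interval of length $2/(DT)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E\max_h|c_{\hat q}(h)-c_q(h)|\le\sqrt{\frac{2C_0\ln(2|\cH|)}{DT}}\le C_0\sqrt{2/T}\le\eps/4.
\]
The expected excess cost under $q$ is therefore at most $\eps/2+2(\eps/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}(a)]
Choose $a_0,a_1$ so that $d$ is not constant. By \eqref{eq_twosided}, there are labels $y^-,y^+$ and $\sigma>0$ with $d(y^-)\le-\sigma$ and $d(y^+)\ge\sigma$. Let $D=2M$, $\rho=1/64$ and $\eps=\sigma\rho/(4C)$.

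\emph{A code with hidden pointers.} For large $M$ there is a linear map $x:\mathbb F_2^{M/2}\times\mathbb F_2^{\log_2M}\to\mathbb F_2^M$ with two properties. Every nonzero input has an image of weight greater than $M/16$, and no nonzero vector of weight at most $M/16$ is orthogonal to the image of $x(\cdot,0)$. Indeed, at most $2^{0.34M}$ vectors have weight at most $M/16$, so a random linear map fails with probability at most $(M+1)2^{-0.16M}$.

A \emph{block} is a copy of $[M]\times\{0,1\}$. Each input of $x$ defines a \emph{code set} $S=\{(j,x_j):j\in[M]\}$. Its \emph{pointer} $\phi(S)\in[M]$ is the second part of the input. Code sets have size $D/2$, and any two have symmetric difference at least $4\rho D$. By the second property, the pointer of a uniformly random code set is uniform and independent of the membership of any $M/16$ fixed points. Call a subset $S$ of a block \emph{skewed} if $\big||S|-D/2\big|\ge\rho D$.

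\emph{The instance.} The pool has $r+1$ layers of $M$ blocks each, and all weights are $1/D$. In each layer $k$, a hypothesis selects a block $v_k$ and a subset $S_k$ of it. It predicts $a_1$ on these subsets and $a_0$ elsewhere. The class consists of two kinds of hypotheses:
\begin{itemize}
\item all selections in which at least one $S_k$ is skewed;
\item all \emph{chains}, in which $v_1=1$, every $S_k$ is a code set, and $v_{k+1}=\phi(S_k)$ for $k\le r$.
\end{itemize}
Lemma~\ref{lem_exact} applies with $C_0=O(r)$, so we may use exact queries for the upper bounds.

\emph{Upper bounds.} Let $\theta_i=\sum_yq_i(y)d(y)\in[-1,1]$, so that a subset $S$ costs $\frac1D\sum_{i\in S}\theta_i$.

Suppose first that an optimal hypothesis is a chain that is strictly cheaper than every hypothesis of the first kind. Let $U_k$ be the set of points in its $k$th block with $\theta_i<0$. Replacing $S_k$ by $S_k\cap U_k$ or by $S_k\cup U_k$ does not increase the cost, so neither set is skewed. Hence $|S_k\triangle U_k|<2\rho D$, and $S_k$ is the only code set with this property. The learner finds such a chain by reading block $1$ of layer $1$, decoding it, following the pointer, and so on. It stops following pointers if decoding fails. This takes at most $(r+1)D$ exact queries in $r+1$ rounds.

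Otherwise, some hypothesis of the first kind is optimal. For each layer, and for each of the two families ``all subsets'' and ``skewed subsets'', the learner looks for a block that nearly minimizes the cost $V$ of the cheapest subset in the family. If $Q$ is the quantile function of the $\theta_i$ in a block, then
\[
V=\min_{t\in\mathcal T}\int_0^tQ(s)\,ds,
\]
where $\mathcal T=[0,1]$ for the first family and $\mathcal T=\{t\in[0,1]:|t-\frac12|\ge\rho\}$ for the second. Estimate $V$ by using the empirical quantile function of $J$ independent uniform points of the block. The error is at most the $L_1$ distance between the quantile functions. This equals the $L_1$ distance between the distribution functions on $[-1,1]$, whose mean is at most $J^{-1/2}$.

Each block is thus a bandit arm with values in $[-1,1]$ and mean within $J^{-1/2}$ of $V$. For $\alpha\in(0,1/2)$, median elimination \citep{evendar} makes $O(M\alpha^{-2}\log(1/\alpha))$ pulls and, with probability at least $1-\alpha$, returns an arm whose mean is within $\alpha$ of the best. Pulling every arm $O(\alpha^{-2}\log(M/\alpha))$ times achieves the same in a single round. The chosen block has expected excess value at most $3\alpha+2J^{-1/2}$. The learner then reads all the chosen blocks in full.

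The learner runs both procedures in parallel and returns the cheapest hypothesis that uses only fully read blocks. Its expected excess cost is at most $(r+1)(3\alpha+2J^{-1/2})$, which is at most $\eps/2$ for suitable constants $\alpha$ and $J$. Hence $m_\infty(\eps)=O(M)$ and $m_{r+1}(\eps)=O(M\log M)$.

\emph{Lower bound.} Give each block $(k,v)$ an independent uniform code set $S_{k,v}$. Label its members $y^-$ and the other points of the block $y^+$. All these sets have the same cost, and any subset $S$ of block $(k,v)$ costs at least $\sigma|S\triangle S_{k,v}|/D$ more than $S_{k,v}$. Let $j_1=1$ and $j_{k+1}=\phi(S_{k,j_k})$ for $k\le r+1$. The chain $(j_k,S_{k,j_k})_{k\le r+1}$ is optimal, and every other hypothesis costs at least $\sigma\rho$ more. The optimal chain determines $j_{r+2}$.

Consider a learner with $r$ rounds and budget $N$, and fix its seed. A block is \emph{open} once it has received more than $M/16$ queries, so at most $16N/M$ blocks are ever open. After round $t$, we additionally reveal all open blocks and the block $(t,j_t)$. Any value of the resulting history constrains each block separately, and it constrains an unrevealed block on at most $M/16$ points. Given the history, the pointer of every unrevealed block is therefore uniform.

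Let $E_t$ be the event that block $(t+1,j_{t+1})$ is not open after round $t$. The event $E_0$ is certain. The history after round $t-1$ determines whether $E_{t-1}$ holds, and it determines which blocks will be open after round $t$. On $E_{t-1}$, the pointer $j_{t+1}$ is uniform given that history. Thus $\Pr(E_{t-1}\setminus E_t)\le16N/M^2$. On $E_r$, the pointer $j_{r+2}$ is uniform given the final history.

The learner therefore returns the optimal chain with probability at most $16rN/M^2+1/M$. For $N\le M^2/(64r)$ this is at most $1/2$. After averaging over the seed, some labeling has expected excess cost at least $\sigma\rho/2>C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}(b)]
There are two ways for the loss to be unbalanced.

\emph{Case 1: there is no equalizer.} By compactness of the simplex, some finite set $\cA_0\subseteq\cA$ has no equalizer. Enlarge it to contain $a_0,a_1$ with $d$ not constant, and choose $\sigma\in(0,1]$ with $\max d-\min d\ge\sigma$. By compactness again, there is $\gamma>0$ such that, under every label distribution, the largest and smallest expected values of $c(a,\cdot)$ over $a\in\cA_0$ differ by at least $\gamma$.

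\emph{Case 2: there is an equalizer, but \eqref{eq_twosided} fails for every $\kappa$.} For any $\delta\in(0,1)$, we can choose $\cA_0=\{a_0,a_1\}$ and the normalization so that $\max d=1$ and $\min d>-\delta$. The equalizer forces $\min d\le0$, so $\max d-\min d\ge\sigma:=1$.

Let $k=|\cA_0|$, $\rho=1/16$ and $\mu=\sigma\rho/8$. In Case 1, put $\gamma'=\mu\gamma k^{-k-1}/2$ and $\beta=\min\{\mu/8,\gamma'/4\}$. In Case 2, put $\gamma'=0$ and $\beta=\mu/8$. Let $\eps=\mu\beta^r/(4C)$. In Case 2 these numbers do not depend on $\delta$, and we take $\delta=\eps/4$.

\emph{A single node.} Let $D=\Theta(\log M)$ be a sufficiently large multiple of $32$. There are sets $S_1,\dots,S_M\subseteq[D]$ of size $D/2$ whose pairwise symmetric differences have size at least $2\rho D$. In Case 1, there are also words $\xi_1,\dots,\xi_M\in\cA_0^D$ such that any $k$ of them take $k$ different values in at least $k^{-k}D/2$ positions. Independent uniform choices have both properties with positive probability, by Hoeffding's inequality and a union bound. An \emph{exit set} is a subset of $[D]$ of size $D/2$ whose symmetric difference with every $S_j$ has size at least $\rho D$.

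A node has $D$ \emph{key points} of weight $1/D$. In Case 1, it also has $D$ \emph{guard points} of weight $\mu/D$. It supports two kinds of prediction patterns:
\begin{itemize}
\item \emph{key $j$} predicts $a_1$ on $S_j$, $a_0$ on the other key points, and $\xi_j$ on the guard points;
\item an \emph{exit} predicts $a_1$ on an exit set, $a_0$ on the other key points, and any word in $\cA_0^D$ on the guard points.
\end{itemize}
Given a labeling, call a key \emph{live} if its cost is strictly less than $\gamma'$ plus the cost of the cheapest exit. We claim that at most $k$ keys are live.

Consider the key points first, and let $S^*$ be a cheapest set of size $D/2$. We can move from $S_j$ to $S^*$ by single swaps, none of which increases the cost. If $|S_j\triangle S^*|\ge\rho D$, we pass through a set at distance exactly $\rho D$ from $S_j$, and this is an exit set. So $S_j$ can be strictly cheaper than all exit sets only if $|S_j\triangle S^*|<\rho D$. This holds for at most one $j$, which proves the claim in Case 2.

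In Case 1, fix a most expensive prediction at each guard point. Among any $k$ of the words $\xi_j$, one uses that prediction in at least $k^{-k-1}D/2$ positions. It therefore costs at least $\gamma'$ more than the cheapest word in $\cA_0^D$. So at most $k-1$ words $\xi_j$ have excess cost below $\gamma'$. A live key either has such a word or beats all exit sets on the key points. This proves the claim.

\emph{The instance.} Place a copy of the node at every vertex of the complete $M$-ary tree with depths $0,\dots,r$. Multiply the weights at depth $t$ by $\beta^t$; liveness still refers to the unscaled costs. A hypothesis starts at the root and uses one pattern at each node it visits. After key $j$ at a depth below $r$, it moves to child $j$. Otherwise it stops. It predicts $a_0$ at all unvisited nodes.

An unscaled pattern costs at most $2$ in absolute value. So the nodes that a hypothesis visits beyond depth $t$ contribute at most $4\beta^{t+1}$ in absolute value. Lemma~\ref{lem_exact} applies with $C_0=O(r\log k)$.

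\emph{Upper bound.} If an optimal hypothesis uses a key that is not live, replace the first such key by the cheapest exit at that node and stop there. Let $t$ be the depth of the node. In Case 1, this saves at least $\gamma'\beta^t$ at the node and loses at most $4\beta^{t+1}\le\gamma'\beta^t$ deeper in the tree. In Case 2, it loses at most $2\delta=\eps/2$, because every unscaled pattern costs at least $-\delta$.

So some $(\eps/2)$-optimal hypothesis uses only live keys and exits. The learner reads, level by level, all nodes that can be reached through live keys, and returns the cheapest hypothesis that visits only these nodes. This takes $r+1$ rounds and at most $2(r+1)k^rD$ exact queries. Hence $m_{r+1}(\eps)=O(\log M)$.

\emph{Lower bound.} Draw $j_0,\dots,j_r$ independently and uniformly from $[M]$. For each $t\le r$, consider the node $(j_0,\dots,j_{t-1})$ at depth $t$. Give its key points in $S_{j_t}$ a label minimizing $d$, and give its other key points a label maximizing $d$. All remaining points of the pool receive one fixed label.

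At this node, every pattern other than key $j_t$ costs at least $\sigma\rho/2=4\mu$ more on the key points and at most $2\mu$ less on the guard points, before scaling. Compare any hypothesis with the one that uses the keys $j_0,\dots,j_r$. If it first deviates at depth $t$, its cost is larger by at least
\[
2\mu\beta^t-8\beta^{t+1}\ge\mu\beta^r.
\]

Consider a learner with $r$ rounds and budget $N$, and fix its seed. Let $E_t$ be the event that no query of the first $t$ rounds lies in the subtree rooted at $(j_0,\dots,j_{t-1})$. The event $E_0$ is certain. The indices $j_0,\dots,j_{t-2}$ determine whether $E_{t-1}$ holds. When it holds, they also determine all queries of the first $t$ rounds. These queries meet at most $N$ of the $M$ subtrees among which $j_{t-1}$ chooses, so $\Pr(E_{t-1}\setminus E_t)\le N/M$. On $E_r$, the output does not depend on $j_r$.

The learner therefore returns the optimal hypothesis with probability at most $(rN+1)/M$. For $N\le M/(4r)$ this is at most $1/2$. After averaging over the seed, some labeling has expected excess cost at least $\mu\beta^r/2>C\eps$.
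\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For a balanced loss, Theorem~\ref{thm_envelope} gives $\Gamma_{r,C}(m)\le\lceil768\,m^2\log_2K\rceil$.

For any loss, a learner with budget $m$ and a fixed seed is a decision tree with fewer than $K^m$ internal nodes. Making one query for each internal node, all in one batch, simulates it exactly. Hence $\Gamma_{r,C}(m)\le K^m$.

For the lower bounds, apply Theorem~\ref{thm_lower} with the largest power of two $M$ for which its bound on $m_\infty(\eps)$ is at most $m$. Then $M=\Omega(m)$ in part (a) and $M=2^{\Omega(m)}$ in part (b). This gives $\Gamma_{r,C}(m)=\Omega(m^2)$ and $\Gamma_{r,C}(m)=2^{\Omega(m)}$, respectively.
\end{proof}

\end{document}
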